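# The Worst-Case Loss of a Fixed Fusion Rule in Minimax Decentralized Detection Is Θ(log K / K) When Local Rules May Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $K$ one-bit sensors with conditionally i.i.d. observations is studied under the minimax error criterion. The fusion rule is fixed before the observation statistics are known, whereas the local rules are adapted to them and may differ between sensors. One deterministic fusion rule is shown to come within $O(\log K/K)$ of the jointly optimized network for every pair of distributions. No fixed rule attains a smaller order, even against a fusion center restricted to identical local rules. Against this restricted fusion center, the best counting rule loses $\Theta(\sqrt{\log K/K})$. The loss of majority voting tends to $0.1501\ldots$ for odd $K$, which is asymptotically optimal among $k$-out-of-$K$ rules. The previously known loss of majority voting, with identical local rules, tends to $1/2$.

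**Index Terms**—Distributed detection, data fusion, minimax hypothesis testing, universality, sensor networks.

## I. Introduction

In decentralized detection, each sensor compresses its observation to a decision, and a fusion rule combines these decisions. A network with a fusion center (DDN-WF) optimizes both stages for the statistics at hand. In a network without one (DDN-WoF), the fusion rule belongs to the protocol by which decisions are exchanged, and only the local rules can be tuned.

Gül and Zoubir [1] asked how much minimax error this restriction can cost over all observation statistics. For majority voting with identical local rules, they showed that the maximum loss tends to $1/2$. Their extension to non-identical decisions [1, Sec. V-B] relaxes only the network with a fusion center. This leaves open how small the loss becomes when the DDN-WoF may use different local rules and the best fixed fusion rule.

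Related work mostly holds the distributions fixed. Identical local rules then attain the optimal error exponent [2]; see [3], [4] for refinements and [5] for the design of $k$-out-of-$K$ rules. The losses found in [6], [7] arise from passing streaming data over a graph. None of these results gives a guarantee for one fusion rule uniformly over all distributions. Such a guarantee must cover distributions that vary with $K$, as the worst cases in [1] do.

In this paper, the optimal order of the loss is determined. The results are summarized below, with [1] for comparison.

| Fixed fusion rule | Local rules of the DDN-WoF | Maximum loss |
|---|---|---|
| Majority [1] | identical | $\to 1/2$ |
| Best $k$-out-of-$K$ rule, $K$ odd | arbitrary | $\to 0.1501\ldots$ |
| Best counting rule | arbitrary | $\Theta(\sqrt{\log K/K})$ |
| Best rule | arbitrary | $\Theta(\log K/K)$ |

In every row, the DDN-WF uses identical local rules. The last row, which is the main result, also holds against a completely unrestricted DDN-WF. The difficulty there is that the optimal fusion rule may have $K$ different weights, while only $O(\log K)$ sensors can be set aside to announce them.

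Several ideas have precedents. Letting some voters ignore their signals to offset a wrong quota is known in voting theory [8]. Announcing a parameter before the data is the two-part principle of universal coding [9]. Moment matching for sums of indicators appears in [10], and rounding the weights of threshold functions in [11].

Section II defines the problem, and Section III collects properties of the minimax error. Section IV treats the best fixed rule, and Section V treats counting rules. Section VI concludes the paper, and the remaining proofs are in Appendices A–E.

## II. Problem Definition

Under $\mathcal H_j$, $j\in\{0,1\}$, the observations $Y_1,\dots,Y_K$ are i.i.d. with law $P_j$. The pair $(P_0,P_1)$ is called the *model*. Sensor $i$ maps $Y_i$ to $U_i\in\{0,1\}$ and has the operating point
$$x_i=(p_i,q_i)=\big(P[U_i=1|\mathcal H_0],\,P[U_i=1|\mathcal H_1]\big).$$
The set $\mathcal A$ of achievable points is compact and convex and contains the diagonal. It is invariant under complementing the decision. A *design* is a list $D=(x_1,\dots,x_n)$ of points of $\mathcal A$.

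Throughout, $c,C>0$ denote absolute constants that may change between occurrences. Logarithms are natural, and $Q$ is the standard Gaussian tail function.

### A. Minimax decision and fusion rules

A fusion rule $\gamma:\{0,1\}^n\to[0,1]$ gives the probability of deciding for $\mathcal H_1$. Its error under the least favorable prior is $\mathcal E(D,\gamma)=\max(P_F,P_M)$, where $P_F$ and $P_M$ are the overall false alarm and miss probabilities. By the minimax theorem,
$$\mathcal E(D):=\min_\gamma\mathcal E(D,\gamma)=\max_\pi R_\pi(D),$$
where $R_\pi(D)$ is the minimum Bayes error for the prior $\pi=(\pi_0,\pi_1)$. For $K$ sensors, define
$$\mathcal E_\gamma=\min_D\mathcal E(D,\gamma),\qquad \mathcal E_K^*=\min_D\mathcal E(D),\qquad \mathcal E_K^{\rm id}=\min_x\mathcal E(x,\dots,x).$$
For identical points with $p\le q$, the minimax test mixes $1\{\sum U_i\ge k\}$ and $1\{\sum U_i\ge k+1\}$ for some $k$. Thus $\mathcal E_K^{\rm id}$ is the error of the DDN-WF of [1], with randomization allowed at the fusion center.

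### B. Assumptions

Local rules may depend on the model and may use private randomness. They need not be increasing in the likelihood ratio. There is no shared randomness.

The upper bounds hold for all models, and the lower bounds use binary observations. The latter carry over to the models of [1], whose likelihood ratios have no atoms. To see this, move the binary probabilities slightly into $(0,1)$ and append an independent $\mathcal N(j\epsilon,1)$ coordinate under $\mathcal H_j$. For fixed $K$, all errors converge as the perturbation vanishes. For atomless observations, Lyapunov's convexity theorem also makes private randomness unnecessary.

### C. Objectives

The maximum losses of a fixed rule $\gamma$ are
$$L(\gamma)=\sup_{P_0,P_1}(\mathcal E_\gamma-\mathcal E^*_K),\qquad L^{\rm id}(\gamma)=\sup_{P_0,P_1}(\mathcal E_\gamma-\mathcal E^{\rm id}_K)\le L(\gamma).$$

**Problem II.1.** How small can $L(\gamma)$ and $L^{\rm id}(\gamma)$ be?

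**Problem II.2.** How small can $L^{\rm id}(\gamma)$ be if $\gamma$ is a *counting rule*, that is, a function of $\sum U_i$?

## III. Properties of the Minimax Error

Let $B(x)=\sqrt{pq}+\sqrt{(1-p)(1-q)}$, $h(x)=-\log B(x)$ and $H=\sum_i h(x_i)$. The standard Bhattacharyya bounds are
$$\max\Big\{\tfrac14e^{-2H},\ \tfrac12\big(1-\sqrt{2H}\big)\Big\}\le\mathcal E(D)\le\tfrac12e^{-H}.\tag{1}$$
Put $\omega=p(1-q)+q(1-p)=p(1-p)+q(1-q)+(q-p)^2$. The identity $1-B^2=\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2$ gives
$$\frac{(q-p)^2}{2\omega}\le1-B^2\le\frac{(q-p)^2}{\omega}.\tag{2}$$

The first proposition bounds the cost of setting sensors aside.

**Proposition III.1.** Every design with $n\ge2$ sensors has a sensor whose removal increases $\mathcal E$ by at most $C/n$. Hence $\mathcal E_n^*\le\mathcal E_K^*+C(K-n)/K$ for $K/2\le n\le K$, and the same holds for $\mathcal E^{\rm id}$.

**Proposition III.2.** Let $\theta(D)=\mathcal E(D)/(1-\mathcal E(D))$. The union of two designs satisfies $\theta(D,D')\ge\theta(D)\theta(D')$.

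Proofs are given in Appendices A and B.

Next, for $s=\frac12+\mathrm it$, let
$$M_x(s)=p^{1-s}q^s+(1-p)^{1-s}(1-q)^s,\qquad M_D=\prod_iM_{x_i}.$$
A term with a zero base is zero, and $|M_x|\le1$. For $a,b\geq0$, the Fourier transform of the Cauchy density gives $\min(a,b)=\frac1{2\pi}\int a^{1-s}b^s|s|^{-2}dt$. Therefore
$$\sup_\pi|R_\pi(D)-R_\pi(D')|\le\int|M_D-M_{D'}|\,\frac{dt}{|s|^2}.\tag{3}$$
The same bound holds for general pairs of distributions, with $M=\int dP_0^{1-s}dP_1^s$.

Call a point *$\delta$-regular* if $p,q\in[\frac1{20},\frac{19}{20}]$ and $\delta/20\le q-p\le\delta$.

**Lemma III.3.** Let $0<\delta\le1/100$ and $T=1/(100\delta)$.

(a) If $x$ is $\delta$-regular, there are real numbers $\kappa_1(x),\kappa_2(x),\kappa_3(x)$ such that, for $|s|\le T$,
$$\log M_x(s)=\sum_{j=1}^3\kappa_j(x)s^j+O(\delta^4|s|^4),$$
$$|\log M_x(s)|\le C\delta^2|s|^2,\qquad |M_x(s)|\le e^{-c\delta^2|s|^2}.$$

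(b) If $D$ contains $m\ge1$ points that are $\delta$-regular, then $\int_{|s|>T}|M_D|\,|s|^{-2}dt\le C/m$.

A proof is given in Appendix C.

## IV. The Maximum Loss of the Best Fixed Fusion Rule

**Theorem IV.1.** For all sufficiently large $K$, there is a deterministic fusion rule $\gamma_K$ with
$$L(\gamma_K)\le C\,\frac{\log K}{K}.$$
Conversely, every fusion rule $\gamma$ on $K$ sensors, deterministic or randomized, satisfies
$$L(\gamma)\ge L^{\rm id}(\gamma)\ge c\,\frac{\log K}{K}.$$

### A. Construction of the Fusion Rule

A sensor that rarely outputs one can carry part of a message at little cost, since its decision can be added to a codeword as noise. The next proposition shows that a nearly optimal network needs a long description only when it has many such sensors.

**Proposition IV.2.** For large $n$, there are sets $\mathcal W_0,\dots,\mathcal W_n\subset\mathbb R^n$, independent of the model, with $|\mathcal W_N|\le n^C2^{N/10}$ and the following property. For every model there are $N$, a vector $w\in\mathcal W_N$, a threshold $\tau\in n^{-1}\mathbb Z\cap[-n^2,n^2]$ and a design of $n$ sensors such that:

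1. $p_i,q_i\le1/10$ for all $i\le N$;
2. some mixture of the tests $1\{\sum w_iU_i\ge\tau\}$ and $1\{\sum w_iU_i\ge\tau+1/n\}$ has error at most $\mathcal E_n^*+C\log n/n$.

A proof is given in Appendix D.

*Proof of the upper bound in Theorem IV.1.* For each $N\ge200\log n$, fix a binary code of length $N$ with minimum distance at least $0.3N$ and at least $2^{N/10}$ words. It exists by the Gilbert–Varshamov bound, because the binary entropy of $0.3$ is below $0.9$ bits. For smaller $N$, use the code consisting of the zero word. In both cases, the elements of $\mathcal W_N$ can be labeled by a codeword together with an integer $j\le n^C$.

Reserve $\lceil C\log K\rceil$ sensors as a header and one sensor as a coin, and let $n$ be the number of remaining sensors. The rule $\gamma_K$ acts as follows.

1. It reads $(N,j,\tau)$ from the header.
2. It decodes the first $N$ remaining bits to a nearest codeword and subtracts that codeword modulo two.
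3. It obtains $w$ from $j$ and the codeword.
4. It compares the weighted sum of the $n$ resulting bits with $\tau$ or $\tau+1/n$, as the coin indicates.

On invalid labels it outputs zero. This rule does not depend on the model.

Given a model, apply Proposition IV.2. The header sensors output the appropriate constants, and the coin has the bias of the mixture. Sensor $i\le N$ sends $U_i$ plus the $i$th bit of the codeword, modulo two. The other sensors send $U_i$.

For $N\ge200\log n$, decoding succeeds unless $\sum_{i\le N}U_i\ge0.15N$. By Hoeffding's inequality, this event has probability at most $e^{-N/200}\le1/n$ under either hypothesis. For smaller $N$, decoding cannot fail. Hence $\mathcal E_{\gamma_K}\le\mathcal E^*_n+C\log n/n$, and Proposition III.1 completes the proof. ∎

### B. Derivation of the Lower Bound

A rule with a small loss must imitate many different thresholds under almost unmodified inputs. Two of these imitations will be shown to conflict.

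*Proof of the lower bound in Theorem IV.1.* Write observations and decisions as $\pm1$. Let $r=\max\{1,KL^{\rm id}(\gamma)\}$. We may assume $r\le\log K$. For $z\in[0,1]$, consider the model in which $Y_i\in\{\pm1\}$ has mean $(z-1)/\sqrt K$ under $\mathcal H_0$ and mean $(z+1)/\sqrt K$ under $\mathcal H_1$.

*1) The benchmark.* Write $P_j(y)=\frac12e^{a_jy-\psi(a_j)}$, where $\psi(a)=\log\cosh a=a^2/2+O(a^4)$ and
$$a_0=\frac{z-1}{\sqrt K}+O(K^{-3/2}),\qquad a_1=\frac{z+1}{\sqrt K}+O(K^{-3/2}).$$
The operating point of the rule $U=Y$ is $K^{-1/2}$-regular. For $|s|\le T$,
$$\log M(s)=\psi\big((1-s)a_0+sa_1\big)-(1-s)\psi(a_0)-s\psi(a_1)=-\frac{2|s|^2}K+O\Big(\frac{|s|^4}{K^2}\Big).$$

For $K/2\le n\le K$, compare $n$ observations with the pair $\mathcal N(0,1)$, $\mathcal N(2\sqrt{n/K},1)$, whose transform is $e^{-2n|s|^2/K}$. On $|s|\le T$, the transforms differ by at most $CK^{-1}|s|^4e^{-c|s|^2}$. By (3) and Lemma III.3(b), the Bayes errors differ by $O(1/K)$ for every prior. Let $R^{(n)}$ denote the Bayes error of $n$ observations at equal priors. Then
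$$R^{(n)}=Q\big(\sqrt{n/K}\big)+O(1/K),\qquad\mathcal E_K^{\rm id}\le Q(1)+C/K.\tag{4}$$
Hence, for each $z$, there are local rules with which $\gamma$ has error at most $Q(1)+Cr/K$.

*2) The local rules discard little.* Write $E[U_i|Y_i]=\alpha_iY_i+\beta_i$, where $|\alpha_i|+|\beta_i|\le1$. Let $\varsigma_i\in\{\pm1\}$ be the sign of $\alpha_i$. This rule can be realized by sending $\varsigma_iY_i$ with probability $|\alpha_i|$ and an independent coin otherwise.

Let $J$ be the number of sensors that send a coin. The error at equal priors is at least $E[R^{(K-J)}]$. By (4) and the monotonicity of $R^{(n)}$, this is at least $Q(1)+cE[J]/K-C/K$. Therefore
$$\sum_i|\beta_i|\le\sum_i(1-|\alpha_i|)\le\rho:=Cr.\tag{5}$$

*3) The fusion rule imitates a threshold.* Let $F(y)=E[\gamma(U)|Y=y]$ and $Z=\sum_iY_i/\sqrt K$. The log-likelihood ratio of $Y$ is
$$\Lambda=(2+o(1))\big(Z-z+O(1/K)\big).$$
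By (4), the excess Bayes error of $F$ satisfies
$$\tfrac12\sum_y|P_1(y)-P_0(y)|\,\big|F(y)-1\{\Lambda>0\}\big|\le Cr/K.$$
Since $a_0\le0\le a_1$, we have $\max(P_0(y),P_1(y))\ge c2^{-K}$ for every $y$. Thus $|P_1(y)-P_0(y)|\ge cK^{-1/4}2^{-K}$ whenever $|Z-z|\ge K^{-1/4}$.

Now let $Y$ be uniform on $\{\pm1\}^K$. The Berry–Esseen theorem gives $P[|Z-z|\le K^{-1/4}]\le CK^{-1/4}$. It follows that
$$E\big|\gamma(U)-1\{Z>z\}\big|\le CK^{-1/4}.$$
Under this law, $U$ has the density $f_z(u)=\prod_i(1+\beta_iu_i)\le e^\rho$ with respect to the uniform measure. Moreover, $E|Y_i-\varsigma_iU_i|=1-|\alpha_i|$. By (5) and Markov's inequality, $\sum_i\varsigma_iU_i/\sqrt K$ is within $K^{-1/4}$ of $Z$, except with probability $\rho K^{-1/4}$. With $g_z(u)=1\{\sum_i\varsigma_iu_i>z\sqrt K\}$, this yields
$$\big\langle f_z\,|\gamma-g_z|\big\rangle\le CrK^{-1/4},\tag{6}$$
where $\langle\cdot\rangle$ is the uniform average.

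*4) Two thresholds conflict.* Suppose that $e^\rho\le K^{1/16}$. Take the $\ell=\lceil K^{1/8}\rceil$ values $z=1/\ell,2/\ell,\dots,1$. Then
$$1\le\Big\langle\Big(\frac1\ell\sum_zf_z\Big)^2\Big\rangle\le\frac{e^\rho}\ell+\max_{z\ne z'}\langle f_zf_{z'}\rangle.$$
Some pair $z\ne z'$ therefore has $\langle f_zf_{z'}\rangle\ge1/2$.

Let $\Pi$ be the product measure with density $f_zf_{z'}/\langle f_zf_{z'}\rangle$. This density is at most $2e^\rho\min(f_z,f_{z'})$, so (6) gives
$$E_\Pi|g_z-g_{z'}|\le Ce^\rho rK^{-1/4}.$$
The coordinate means of $\Pi$ are $(\beta_i+\beta_i')/(1+\beta_i\beta_i')$, which are at most $|\beta_i|+|\beta_i'|$ in absolute value. Hence $\Pi$ can be coupled with the uniform measure so that at most $\rho$ coordinates differ on average. As in Step 3, this gives $E_\Pi g_z=Q(z)+O(rK^{-1/4})$, and likewise for $z'$. Consequently,
$$cK^{-1/8}\le|Q(z)-Q(z')|\le CK^{-3/16}\log K,$$
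which is false for large $K$. Thus $\rho>\frac1{16}\log K$, and so $KL^{\rm id}(\gamma)=r\ge c\log K$. ∎

## V. The Maximum Loss of Counting Rules

The rule $\gamma_K$ uses the identities of the sensors. A network that only averages its decisions is confined to counting rules.

### A. Majority Voting

Define
$$\lambda=\max_{0\le t\le1}\Big(\frac t{1+t}-\frac{t^2}{1+t^2}\Big)=\frac12\Big(\frac{1+\sqrt5}2\Big)^{-5/2}=0.1501\ldots$$
The maximum is attained where $t+1/t=1+\sqrt5$.

**Theorem V.1.** For odd $K$, majority voting satisfies $L^{\rm id}\le\lambda$. For every $K$ and $1\le k\le K$, the rule $1\{\sum U_i\ge k\}$ satisfies $L^{\rm id}\ge\lambda-C/K$.

*Proof.* Let $K=2m-1$, and let $x$ attain $\mathcal E_K^{\rm id}$ with $p\le q$. Let $m$ sensors use $x$. By outputting constants, the other $m-1$ sensors turn majority voting into any of the thresholds $1,\dots,m$ on the first $m$ decisions. One coin among them mixes two adjacent thresholds. To mix thresholds $0$ and $1$, an active sensor randomly overwrites its decision by one. Thresholds $m$ and $m+1$ are mixed symmetrically.

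Majority voting therefore attains the minimax error $t/(1+t)$ of $m$ copies of $x$, where $t\in[0,1]$ denotes their odds $\theta$. By Proposition III.2, the odds of $2m$ copies are at least $t^2$. The same is then true of $K<2m$ copies, so the loss is at most $\lambda$.

For the lower bound, assume $k\ge(K+1)/2$. The other case follows by exchanging the hypotheses and complementing the decisions. Let $Y_i=0$ under $\mathcal H_0$, and let $Y_i=1$ with probability $q$ under $\mathcal H_1$. Put $t=(1-q)^{(K+1)/2}$.

Draw first the decisions that the sensors would make on observing zero. With probability $1-P_F$, at least $K-k+1$ of them are zero. If the first $K-k+1$ such sensors do observe zero under $\mathcal H_1$, a miss occurs. Hence $P_M\ge(1-P_F)t$, and the error is at least $t/(1+t)$.

A fusion center using a randomized OR rule attains $t'/(1+t')$, where $t'=(1-q)^K=t^{2K/(K+1)}$. Choosing $t$ as the maximizer in the definition of $\lambda$ proves the claim. ∎

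### B. General Counting Rules

Without monotonicity, a counting rule can have a vanishing loss, although at a slower rate than in Theorem IV.1.

**Theorem V.2.** Let $K$ be sufficiently large and $W=\lceil5\sqrt{K\log K}\rceil$. The rule that decides for $\mathcal H_1$ exactly when $\lfloor\sum U_i/W\rfloor$ is odd satisfies $L^{\rm id}\le C\sqrt{\log K/K}$. Every counting rule, deterministic or randomized, satisfies $L^{\rm id}\ge c\sqrt{\log K/K}$.

A proof is given in Appendix E.

## VI. Conclusions

For conditionally i.i.d. one-bit sensors whose local rules may differ, the unavoidable loss from fixing the fusion rule has order exactly $\log K/K$. The limit $1/2$ in [1] therefore reflects the restrictions placed on the network without a fusion center. Against identical-rule fusion centers, allowing different local rules already reduces the limiting loss of majority voting to $0.1501\ldots$, and a periodic counting rule makes the loss vanish.

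These bounds are additive and uniform over the model, and they do not concern error exponents for a fixed model. No efficient evaluation of $\gamma_K$ is claimed. The leading constants in Theorems IV.1 and V.2 remain open, as does the smallest loss of a counting rule against the unrestricted fusion center.

## Appendix A: Proof of Proposition III.1

Let $G=\{i:B(x_i)^2\ge3/4\}$. If $|G|<n/2$, then by (1) the error is exponentially small in $n$ after removing any sensor. Assume therefore that $|G|\ge n/2$.

Let $\gamma$ attain $\mathcal E(D)$. Let $I_i^j$ be the change in $E[\gamma|\mathcal H_j]$ when its $i$th argument is switched from zero to one. Replacing $U_i$ by a coin of bias $p_i$ preserves $P_F$ and changes $P_M$ by $|q_i-p_i||I_i^1|$. A coin of bias $q_i$ preserves $P_M$ and changes $P_F$ by $|q_i-p_i||I_i^0|$. Removing sensor $i$ thus costs at most $|q_i-p_i|I_i$, where $I_i=\min_j|I_i^j|$.

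Put $v_i=p_i(1-p_i)+q_i(1-q_i)$. Bessel's inequality under each hypothesis, together with (1), gives
$$\sum_iv_iI_i^2\le\operatorname{Var}_0\gamma+\operatorname{Var}_1\gamma\le P_F+P_M\le e^{-H}.$$
For $i\in G$, inequality (2) gives $(q_i-p_i)^2\le4(1-B(x_i)^2)v_i\le8h(x_i)v_i$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in G}|q_i-p_i|I_i\le\sqrt{8He^{-H}}<2.$$
Some sensor therefore costs at most $4/n$. Repeated removal proves the second statement, since identical designs remain identical. ∎

## Appendix B: Proof of Proposition III.2

Assume that $\mathcal E=\mathcal E(D)$ and $\mathcal E'=\mathcal E(D')$ are positive, since the claim is otherwise trivial. Let $\pi$ be least favorable for $D$, and let $P_0,P_1$ denote the laws of its decisions. Then $\nu=\min(\pi_0P_0,\pi_1P_1)/\mathcal E$ is a probability measure. It satisfies $P_j\ge\nu/A_j$, where $A_j=\pi_j/\mathcal E\ge1$ and $A_0+A_1=1/\mathcal E$. Define $\nu'$ and $A_j'$ in the same way for $D'$.

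Integrating any test and its complement against $\nu\times\nu'$ gives $A_0A_0'P_F+A_1A_1'P_M\ge1$. Hence
$$\frac1{\mathcal E(D,D')}\le A_0A_0'+A_1A_1'\le1+\Big(\frac1{\mathcal E}-1\Big)\Big(\frac1{\mathcal E'}-1\Big).$$
The last inequality holds because its two sides differ by $(A_0-1)(A_1'-1)+(A_1-1)(A_0'-1)\ge0$. ∎

## Appendix C: Proof of Lemma III.3

The log-likelihood ratio $\Lambda$ of a regular point satisfies $|\Lambda|\le20\delta$. Thus $M_x(s)=E_0e^{s\Lambda}$ stays within $1/2$ of one on the complex disc $|s|\le2T$. Cauchy's estimates give the expansion in (a), as well as $\log M_x(s)=\kappa_1s+O(\delta^2|s|^2)$. Since $M_x(1)=1$, we have $\kappa_1=O(\delta^2)$. This gives the bound on $|\log M_x|$, because $|s|\ge1/2$.

Let $\nu=\sqrt{pq}/B\in[\frac1{20},\frac{19}{20}]$ and $w=\log\frac{q(1-p)}{p(1-q)}\in[\delta/5,40\delta]$. By (2),
$$|M_x(s)|^2=B^2\big(1-4\nu(1-\nu)\sin^2(wt/2)\big)\le e^{-c\delta^2-c\sin^2(wt/2)}.$$
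For $|t|\le T$ we have $\sin^2(wt/2)\ge c\delta^2t^2$, which completes (a).

Part (b) is an estimate of Esseen's type [12]. The arithmetic–geometric mean inequality, applied to the regular points, gives
$$|M_D(s)|\le e^{-cm\delta^2}\,\frac1m\sum_{i=1}^me^{-cm\sin^2(w_it/2)}.$$
Each summand has a period of order $1/\delta$, and its integral over one period is at most $C/(\delta\sqrt m)$. Summing over periods against $|s|^{-2}$ bounds the integral in (b) by $C\delta m^{-1/2}e^{-cm\delta^2}\le C/m$. ∎

## Appendix D: Proof of Proposition IV.2

*1) Reduction.* Let $h^*=\max_{\mathcal A}h$ and $\xi=nh^*$. By (1), identical sensors at a maximizer give
$$\mathcal E_n^*\le\tfrac12e^{-\xi}.\tag{7}$$
If $\xi>\log n$ or $\xi=0$, this identical design suffices, with $N=0$, $w=(1,\dots,1)$ and an integer threshold. Assume from now on that $0<\xi\le\log n$. By (2),
$$\delta:=\max_{\mathcal A}(q-p)\le2\sqrt{\log n/n}.$$

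Choose an optimal design $D$ on the upper boundary of $\mathcal A$. This is possible because, after complementing so that $p\le q$, each decision can be simulated from the boundary point with the same $p$.

Call a sensor *quiet* if $p,q\le1/10$ or $p,q\ge9/10$, and complement the latter kind. Let $N$ be the number of quiet sensors. Along the upper boundary, $q-p$ is a nonnegative concave function of $p$ with maximum $\delta$. It is therefore at least $\delta\min(p,1-p)$. Hence every sensor that is not quiet is $\delta$-regular.

*2) Rounding.* The *weight* of a sensor is $w=\log\frac{q(1-p)}{p(1-q)}$, with $w=0$ if $p=q$. To round a sensor, complement it if necessary so that $p+q\le1$. Put $a=\max(p,q)\le0.6$, $b=\min(p,q)$ and
$$\zeta=e^{|w|}-1=\frac{a-b}{b(1-a)}.$$
For $0<\eta\le1$ and $0<\zeta<\infty$, *$\eta$-rounding* lowers $a$ to $\tilde a$, so that $\zeta$ drops to the largest integer power of $1+\eta$ not exceeding it. Sensors with $\zeta\in\{0,\infty\}$ are left unchanged. The new point is achievable by convexity.

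Since $\tilde a-b\ge(a-b)/(1+\eta)$, we have $a-\tilde a\le\eta(a-b)$ and $\tilde a\ge a/2$. Also, (2) gives $(a-b)^2/a\le8h$. Two bounds on the cost follow.

First, round a set $S$ of sensors, and let $H_S=\sum_{i\in S}h(x_i)$. Under each hypothesis, the squared Hellinger distance between the old and new decision vectors is at most
$$\sum_{i\in S}\frac{(a_i-\tilde a_i)^2}{a_i(1-a_i)}\le C\eta^2H_S.$$
Keeping the same test and applying Minkowski's inequality to the square roots of its error probabilities gives
$$\mathcal E(\tilde D)\le\mathcal E(D)+C\eta\sqrt{\mathcal E(D)H_S}+C\eta^2H_S.\tag{8}$$

Second, on the line $\operatorname{Re}s=\frac12$ we have $|y^{1-s}-y'^{\,1-s}|\le2|s||\sqrt y-\sqrt{y'}|$. Take $y=b/a$ and $y'=(1-b)/(1-a)\ge1$. This gives $|\partial M_x/\partial a|\le2|s|^2(a-b)/(a(1-a))$, and hence
$$|M_x(s)-M_{\tilde x}(s)|\le C\eta\,h(x)|s|^2.\tag{9}$$

Below, $A$ is a large absolute constant, which is fixed in Step 5.

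*3) The case $N>n/4$.* Round all sensors with $\eta=A\log n/n$. By (1), $\mathcal E(D)H\le1$, and also $H\le\log n$. The cost in (8) is therefore $O(\log n/n)$.

*4) The case $N\le n/4$.* There are $m=n-N\ge3n/4$ regular sensors. Put $\sigma^2=n\delta^2$.

*Regular sensors.* By Carathéodory's theorem, the average of their vectors $(\kappa_1,\kappa_2,\kappa_3)$ is a convex combination of at most four of these vectors. Replace the regular sensors by copies of the corresponding points. Round the multiplicities to integers with sum $m$, changing each by at most one.

By Lemma III.3(a), the logarithm of the transform of this block changes by at most $C(\delta^2|s|^2+n\delta^4|s|^4)$ for $|s|\le T$. Both transforms are bounded there by $e^{-c\sigma^2|s|^2}$. They therefore differ by at most $C\delta^2|s|^2e^{-c\sigma^2|s|^2}$, with a smaller $c$. By (3) and Lemma III.3(b), the replacement costs at most
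$$\frac Cn+\frac{C\delta^2}\sigma e^{-c\sigma^2}\le\frac Cn.$$

*Quiet sensors.* If $N\ge1$, round these with $\eta=\min(1,A\log n/N)$, so that $\eta N\le A\log n$. By (9), the product of their transforms changes by at most $C\eta Nh^*|s|^2$. Using (3) and Lemma III.3, the cost is at most
$$\frac Cn+C\,\frac{\log n}n\cdot\frac\xi\sigma\,e^{-c\sigma^2}.\tag{10}$$
By (8), the cost is also at most
$$C\eta\sqrt{Nh^*}+C\eta^2Nh^*.\tag{11}$$

The optimality of the original design makes one of these bounds small. By (2), that design has $H\le C\sigma^2+Nh^*$, and here $Nh^*\le\xi/4$. Comparing (7) with the two lower bounds in (1) gives
$$\xi\le C(1+\sigma^2),\qquad1-e^{-\xi}\le C\big(\sigma+\sqrt{Nh^*}\big).$$
If $\sigma\ge1$, the first inequality shows that (10) is $O(\log n/n)$. If $\sigma<1$, then $\xi\le C$, and so $\xi\le C(\sigma+\sqrt{Nh^*})$. There are two possibilities.

- If $\sigma\ge\sqrt{Nh^*}$, then $\xi\le C\sigma$, and (10) is $O(\log n/n)$.
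- Otherwise $\xi\le C\sqrt{N\xi/n}$, and so $\sqrt{Nh^*}\le CN/n$. Then (11) is $O(\log n/n)$.

Finally, round the regular sensors with $\eta=1/n$. By (8), this costs $O(\sqrt{\log n}/n)$.

*5) Counting the weight vectors.* In either case, truncate the extreme weights. If $\zeta<n^{-2}$, lower $a$ to $b$. If $\zeta>n^2$, including $\zeta=\infty$, raise $b$ until $\zeta$ is the largest power of $1+\eta$ not exceeding $n^2$. Each point moves by $O(n^{-2})$, so the total cost is $O(1/n)$. Quiet sensors remain quiet.

An $\eta$-rounded weight now belongs to a fixed set of at most $C_1\log n/\eta$ numbers, each at most $3\log n$ in absolute value. Here $C_1$ does not depend on $A$. Place the quiet sensors first and sort the weights within each of the two blocks. There are at most $\binom{l+G}{G}$ sorted lists of length at most $l$ over $G$ values. For $G\le C_1l/A$, this number is at most $2^{l/80}$ once $A$ is large enough.

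In Step 3, the two blocks thus allow at most $2^{n/40}\le2^{N/10}$ vectors. In Step 4, the quiet block allows at most $2^{N/10}$ lists if $N\ge A\log n$. It allows at most $2^{N+C_1\log n}\le n^C$ lists otherwise. The regular block is specified by four weights and four multiplicities, which gives $n^C$ choices.

Let $\mathcal W_N$ consist of all these vectors, and add $(1,\dots,1)$ to $\mathcal W_0$.

*6) The threshold.* For the final design $\tilde D$, the log-likelihood ratio equals $S=\sum w_iU_i$ plus a constant, and $|S|<n^2$. As $\tau$ runs through the prescribed grid, $P_F-P_M$ for the test $1\{S\ge\tau\}$ decreases from $1$ to $-1$. Some mixture of two adjacent tests, with thresholds $\tau$ and $\tau+1/n$, therefore has $P_F=P_M$.

Choose the prior $\pi$ for which $1\{S\ge\tau\}$ is a Bayes test. On the event $\tau\le S<\tau+1/n$, we have $0\le\pi_1P_1-\pi_0P_0\le P_1/n$. The common error of the mixture is thus at most $R_\pi(\tilde D)+1/n\le\mathcal E(\tilde D)+1/n$. ∎

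## Appendix E: Proof of Theorem V.2

*1) Upper bound.* Put $V=\sqrt{K\log K}$ and $n=K-2W$. By Proposition III.1, some identical design on $n$ sensors, with $p\le q$, has error at most $\mathcal E_K^{\rm id}+CW/K$. By Hoeffding's inequality, its count $S$ is within $V$ of its mean, except with probability $2K^{-2}$.

If $n(q-p)>2V$, lower $q$ until equality holds. The error is then still at most $2K^{-2}$. In all cases, under both hypotheses, $S$ lies in $I=[np-V,np+3V]$ except with probability $2K^{-2}$.

On $I$, the minimax test agrees with a mixture of thresholds $k$ and $k+1$, where $k$ can be chosen within distance one of $I$. Choose $0\le j<2W$ with $k+1+j\equiv W\pmod{2W}$. Let the other $2W$ sensors output $j$ or $j+1$ ones, according to a single coin. For $S\in I$, the periodic rule then equals $1\{S\ge k+1\}$ or $1\{S\ge k\}$, respectively. This proves the upper bound.

*2) Lower bound.* The following result is used [13, Ch. 7]. A sum of independent indicators with mean $\mu$ and variance $v$ is within $C/\sqrt v$, in total variation, of $\mathcal N(\mu,v)$ rounded to the nearest integer.

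Let $\gamma=f(\sum U_i)$ and $\epsilon=\max\{L^{\rm id}(\gamma),K^{-1/2}\}$. We may assume $\epsilon\le\sqrt{\log K/K}$. Regard $f$ as a $[0,1]$-valued function on $\mathbb R$ by rounding its argument, with value zero outside its range of counts.

For $p\in[\frac18,\frac14]$, consider Bernoulli observations with parameters $p$ and $p+K^{-1/2}$. Put $d_p=(p(1-p))^{-1/2}$. By the Berry–Esseen theorem, $\mathcal E_K^{\rm id}\le Q(d_p/2)+CK^{-1/2}$. Hence there are local rules with which $\gamma$ has error at most $Q(d_p/2)+C\epsilon$.

Write $q_i-p_i=\alpha_iK^{-1/2}$. As in Section IV-B, sensor $i$ sends $Y_i$ or its complement with probability $|\alpha_i|$, and a coin otherwise. Concavity gives
$$p_i(1-p_i)\ge|\alpha_i|\,p(1-p).$$
By (2), it follows that $H\le C\sum|\alpha_i|/K$. The error is bounded away from $1/2$, so (1) forces $\sum|\alpha_i|\ge cK$. Thus $v=\sum p_i(1-p_i)$ has order $K$, and the variance of the count under $\mathcal H_1$ is $v+O(\sqrt K)$.

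Up to $O(K^{-1/2})$ in total variation, the count is therefore a rounded Gaussian with variance $v$ under both hypotheses. Let $\varphi_0,\varphi_1$ be the two Gaussian densities. Their normalized separation satisfies
$$d=\frac{|\sum\alpha_i|}{\sqrt{Kv}}\le d_p\sqrt{\frac{|\sum\alpha_i|}K}.$$
Let $\chi_p=1\{\varphi_1>\varphi_0\}$, which is a step function. The error at equal priors is
$$Q(d/2)+\tfrac12\int|\varphi_1-\varphi_0|\,|f-\chi_p|+O(K^{-1/2}).$$
Comparison with $Q(d_p/2)+C\epsilon$ yields $d\ge c$, together with
$$\Big|\sum\alpha_i\Big|\ge K(1-C\epsilon),\qquad\int|\varphi_1-\varphi_0|\,|f-\chi_p|\le C\epsilon.\tag{12}$$

Note that $|p_i-p|\le1-\alpha_i$ and $|p_i-(1-p)|\le1+\alpha_i$. By (12), either $\chi_p$ steps up within $C_2K\epsilon$ of $Kp$, or it steps down within $C_2K\epsilon$ of $K(1-p)$, for an absolute constant $C_2$.

Take three values of $p$ with spacing $(2C_2+3)\epsilon$. Two of them give steps in the same direction, at a distance between $3\sqrt K$ and $CK\epsilon$. On the interval of length $\sqrt K$ centered between these steps, the two step functions take opposite values. On that interval, both models satisfy
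$$|\varphi_1-\varphi_0|\ge cK^{-1/2}e^{-CK\epsilon^2}.$$
Adding the two integral bounds in (12) gives $\epsilon\ge ce^{-CK\epsilon^2}$. Since $\epsilon\le\sqrt{\log K/K}$, it follows that $K\epsilon^2\ge c\log K$. For large $K$, this implies $L^{\rm id}(\gamma)=\epsilon\ge c\sqrt{\log K/K}$. ∎
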